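# Learning performance of the elastic net as a function of its mixing parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the risk of elastic-net regularization over a square-summable dictionary depends on the mixing parameter $\zeta$ once the regularization parameter has been tuned. First, we determine all possible profiles of the learning exponent. They are exactly the functions of $\zeta$ with values in $[2/3,1]$ whose strict superlevel sets are $F_\sigma$. In particular, a single problem can have exponent $1$ at every rational $\zeta$ and exponent $2/3$ at every irrational one. Second, we show that with $m$ samples the critical scale for $\zeta$ is $m^{-1/4}$. On a compact range, a grid of order $m^{1/4}$ values is necessary and sufficient to match the best $\zeta$ within a constant factor on every problem.

*Keywords:* Learning theory; Elastic-net regularization; Mixing parameter; Learning rate

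## 1. Introduction and main results

The elastic net of Zou and Hastie [1] combines the LASSO and ridge penalties in a proportion set by a mixing parameter $\zeta$. De Mol, De Vito and Rosasco [2] proved its consistency over infinite dictionaries for each fixed $\zeta$. Zhao and Feng [3] derived learning rates for $\zeta=\lambda^\theta$, where $\lambda$ is the regularization parameter. They interpreted $\zeta$ as a switch between an $\ell^1$ regime and an $\ell^2$ regime, with one critical value. This suggests that only the order of magnitude of $\zeta$ matters, and in practice only a few values are tried.

That picture is drawn from upper bounds. Here we ask how the true learning rate can depend on a constant $\zeta$, and how accurately $\zeta$ has to be chosen.

Let $X$ be a separable metric space and $\{\varphi_k\}_{k\in\Gamma}$ a countable dictionary of continuous functions on $X$. Write $f_\beta=\sum_k\beta_k\varphi_k$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a probability measure $\rho$ on $X\times\mathbb R$ with regression function $f_\rho$. For $\lambda,\zeta>0$, the elastic net is $f_{\mathbf z}^{\lambda,\zeta}=f_{\beta^{\lambda,\zeta}}$, where
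$$
\beta^{\lambda,\zeta}=\arg\min_{\beta\in\ell^2}\Big\{\frac1m\sum_{i=1}^m(f_\beta(x_i)-y_i)^2+\lambda\mathcal P_\zeta(\beta)\Big\},\qquad \mathcal P_\zeta(\beta)=\|\beta\|_1+\zeta\|\beta\|_2^2. \tag{1.1}
$$
We work in the infinite-feature setting of [3, Section 4], with all bounds normalized to one.

**Assumption 1.** We have $\sum_k\varphi_k(x)^2\le1$ on $X$, $|y|\le1$ almost surely, and $f_\rho=f_{\beta^*}$ for some $\beta^*$ with $\|\beta^*\|_1\le1$.

A dictionary and a measure satisfying Assumption 1 form an *admissible problem*. Denote the norm of $L^2_{\rho_X}$ by $\|\cdot\|_\rho$, and fix $\gamma\in[2/3,1)$.

**Definition 1.** The *risk* and the *tuned risk* are
$$
\mathcal R_m(\lambda,\zeta)=\mathbb E\|f_{\mathbf z}^{\lambda,\zeta}-f_\rho\|_\rho^2,\qquad \mathcal R_m^*(\zeta)=\frac1m+\inf_{\lambda\ge m^{-\gamma}}\mathcal R_m(\lambda,\zeta).
$$
The *learning exponent* is $\Theta(\zeta)=\sup\{t:\mathcal R_m^*(\zeta)=O(m^{-t})\}$.

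The term $1/m$ disregards differences below the parametric rate. Our first result describes every function $\Theta$ that can occur.

**Theorem 1.** *A function $a:(0,\infty)\to\mathbb R$ is the learning exponent of some admissible problem if and only if $2/3\le a\le1$ and, for every $t$, the set $\{\zeta:a(\zeta)>t\}$ is $F_\sigma$, that is, a countable union of closed sets.*

**Remark 1.** Every continuous function with values in $[2/3,1]$ occurs. The exponent can also equal $1$ at a single point, on a Cantor set, or on the rationals, and equal $2/3$ elsewhere. It cannot equal $1$ on the irrationals and $2/3$ on the rationals, because the irrationals are not $F_\sigma$.

At a given sample size, the dependence on $\zeta$ is more regular. Let $I=[\zeta_0,\zeta_1]$ with $0<\zeta_0<\zeta_1<\infty$, and put
$$
\nu=\begin{cases}1/3,&\text{if }\gamma<5/6,\\ 1/2,&\text{if }\gamma\ge5/6.\end{cases}
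$$

**Theorem 2.** *There is a constant $C$, depending only on $I$ and $\gamma$, with the following properties.*

(i) *For every admissible problem, every $m$ and all $\zeta,\zeta'\in I$,*
$$
\mathcal R_m^*(\zeta')\le C\big(1+m|\zeta-\zeta'|^4\big)^{\nu}\,\mathcal R_m^*(\zeta).
$$

(ii) *If $\zeta_*\in I$ and $8m^{-1/4}\le\delta\le1$, then some admissible problem with at most $(m\delta^4)^{1/3}$ features satisfies*
$$
\mathcal R_m(m^{-1/2},\zeta_*)\le\frac Cm,\qquad 
\mathbb E\inf_{\substack{\lambda>0,\ \zeta\in I\\ |\zeta-\zeta_*|\ge\delta}}\|f_{\mathbf z}^{\lambda,\zeta}-f_\rho\|_\rho^2\ge\frac{(m\delta^4)^{1/3}}{Cm}.
$$

The infimum in (ii) is inside the expectation, so the lower bound also covers data-dependent parameters. To express the theorem in terms of grid search, define the price of using $K$ prescribed values of $\zeta$ by
$$
\Pi_m(K)=\inf_{\mathcal G\subset I,\ |\mathcal G|=K}\ \sup_{\text{admissible problems}}\ \frac{\min_{\zeta\in\mathcal G}\mathcal R_m^*(\zeta)}{\inf_{\zeta\in I}\mathcal R_m^*(\zeta)}.
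$$

**Corollary 1.** *With $C$ depending only on $I$ and $\gamma$,*
$$
C^{-1}(1+m/K^4)^{1/3}\le\Pi_m(K)\le C(1+m/K^4)^{\nu}.
$$
*Hence, for every $\gamma\in[2/3,1)$, the price stays bounded if and only if $K$ is at least of order $m^{1/4}$. For $\gamma<5/6$ its exact order is $1+m^{1/3}K^{-4/3}$.*

Three ingredients may be of separate interest.

- A bound, free of logarithms, compares the empirical risks at two values of $\lambda$ on the same problem.
- Four features on three points create a bias only when $\zeta$ lies in a prescribed interval.
- Infinitely many such blocks can be combined in one admissible problem.

Section 2 estimates the sample error and the effect of changing $\zeta$. Section 3 sharpens the estimates by retuning $\lambda$, and Section 4 gives the constructions. Section 5 proves the main results and compares them with earlier work.

## 2. Error analysis and stability estimates

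From now on the mixing parameters lie in $I$, and $A\lesssim B$ means $A\le CB$ with $C$ depending only on $I$ and $\gamma$. Write $\langle u,v\rangle_m=\frac1m\sum_iu_iv_i$, identifying a function with its values at the sample. Set
$$
\widehat{\mathcal R}_m(\lambda,\zeta)=\mathbb E\|f_{\mathbf z}^{\lambda,\zeta}-f_\rho\|_m^2.
$$
Assumption 1 gives $\|f_\alpha\|_\infty\le\|\alpha\|_2$.

Let $\beta=\beta^{\lambda,\zeta}$, $\xi_i=y_i-f_\rho(x_i)$, $e=f_\beta-f_\rho$ and $r=\xi-e$. Comparing $\beta$ with $0$ and with $\beta^*$ in (1.1) yields
$$
\lambda\mathcal P_\zeta(\beta)\le1,\qquad \|e\|_m^2+\lambda\mathcal P_\zeta(\beta)\le\lambda(1+\zeta)+2\langle\xi,e\rangle_m. \tag{2.1}
$$
With $S(t)=\operatorname{sgn}(t)(|t|-1)_+$, the optimality condition is
$$
g:=\Big(\frac2\lambda\langle r,\varphi_k\rangle_m\Big)_{k\in\Gamma}\in\partial\mathcal P_\zeta(\beta),\qquad\text{equivalently}\qquad 2\zeta\beta_k=S(g_k). \tag{2.2}
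$$

### 2.1. Bounding the sample error

For finite $T\subset\Gamma$, let $N(\lambda,T)$ be the $\|\cdot\|_m$-distance from $\xi$ to
$$
\mathcal K=\{u\in\mathbb R^m:\ \langle u,\varphi_k\rangle_m=0\ \ (k\in T),\quad |\langle u,\varphi_k\rangle_m|\le\lambda/4\ \ (k\in\Gamma)\}.
$$
Then every $\alpha\in\ell^1$ satisfies
$$
|\langle\xi,f_\alpha\rangle_m|\le N(\lambda,T)\|f_\alpha\|_m+\frac\lambda4\sum_{k\notin T}|\alpha_k|. \tag{2.3}
$$

We use two facts about the standard Gaussian measure $\mu$ on a Euclidean space. Šidák's inequality [4] states that the measure of an intersection of symmetric slabs is at least the product of their measures. The inequality of Talagrand and Maurey [5] states that $\int\exp(\operatorname{dist}(u,A)^2/4)\,d\mu(u)\le1/\mu(A)$.

**Lemma 1.** *Conditionally on $\mathbf x=(x_i)_{i=1}^m$, for each finite $T$,*
$$
\mathbb E\Big[\exp\frac{mN(\lambda,T)^2}{8\pi}\,\Big|\,\mathbf x\Big]\le\exp\Big(|T|+\frac{32\pi}{m\lambda^2}\Big).
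$$

**Proof.** Let $\chi$ be a standard Gaussian vector in $\mathbb R^m$. Given $\mathbf x$, the $\xi_i$ are independent, centered and bounded by $2$. Each is dominated in convex order by $2\operatorname{sgn}\chi_i=\mathbb E[\sqrt{2\pi}\chi_i\mid\operatorname{sgn}\chi_i]$, and hence by $\sqrt{2\pi}\chi_i$. The integrand is convex in $\xi$. It therefore suffices to bound $\mathbb E\exp(\operatorname{dist}(\chi,\mathcal K')^2/4)$, where $\mathcal K'=\mathcal K/\sqrt{2\pi}$ and the distance is Euclidean.

Let $V$ be the subspace defined by the equality constraints in $\mathcal K$. The component of $\chi$ in $V^\perp$ contributes an independent factor with expectation at most $2^{|T|/2}$.

Within $V$, the set $\mathcal K'$ is an intersection of slabs $|\langle u,v_k\rangle|\le m\lambda/\sqrt{32\pi}$ with $\sum_k\|v_k\|_2^2\le m$. Comparing a square with its inscribed disc gives
$$
\mathbb P(|\chi_1|\le s)^2\ge1-\exp(-s^2/2)\ge\exp(-2/s^2).
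$$
By Šidák's inequality, $\mathcal K'$ has Gaussian measure at least $\exp(-32\pi/(m\lambda^2))$ in $V$. The Talagrand–Maurey inequality finishes the proof. □

**Proposition 1.** *If $\lambda\ge m^{-2/3}$, then*
$$
\widehat{\mathcal R}_m(\lambda,\zeta)\lesssim\lambda,\qquad \mathbb E\mathcal P_\zeta(\beta)\lesssim1,\qquad \big|\mathcal R_m(\lambda,\zeta)^{1/2}-\widehat{\mathcal R}_m(\lambda,\zeta)^{1/2}\big|\lesssim m^{-1/2}.
$$

**Proof.** Put $N=N(\lambda,\emptyset)$. Lemma 1 and Jensen's inequality give $\mathbb EN^2\lesssim(m\lambda)^{-2}\le\lambda$. By (2.3),
$$
2\langle\xi,e\rangle_m\le2N^2+\tfrac12\|e\|_m^2+\tfrac\lambda2(\|\beta\|_1+1).
$$
Together with (2.1), this proves the first two claims and shows that $\mathbb E\langle\xi,e\rangle_m\lesssim\lambda$.

For the third claim we use leave-one-out stability, as in [6]. Let $\beta^-$ minimize (1.1) with the first summand deleted and the factor $1/m$ retained. Put $D=f_{\beta-\beta^-}(x_1)$ and $Q=\mathbb E\|\beta-\beta^-\|_2^2<\infty$. The reduced objective is $2\lambda\zeta$-strongly convex and has the subgradient $\frac2mr_1(\varphi_k(x_1))_k$ at $\beta$. Hence
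$$
m\lambda\zeta\|\beta-\beta^-\|_2^2\le r_1D=\xi_1D-e(x_1)D.
$$
Since $\beta^-$ is independent of $(x_1,y_1)$, symmetry gives $\mathbb E\xi_1D=\mathbb E\langle\xi,e\rangle_m\lesssim\lambda$. Also $\mathbb E|e(x_1)D|\lesssim\sqrt{\lambda Q}$. Thus $m\lambda Q\lesssim\lambda+\sqrt{\lambda Q}$, and $Q\lesssim1/m$ because $m\lambda\ge1$.

Finally, both square roots in the statement are within $\sqrt Q$ of
$$
\big(\mathbb E\|f_{\beta^-}-f_\rho\|_\rho^2\big)^{1/2}=\big(\mathbb E(f_{\beta^-}-f_\rho)^2(x_1)\big)^{1/2}.\qquad\square
$$

### 2.2. Estimates for a change of the mixing parameter

The next lemma uses the monotonicity argument of [7, Lemma 2.11].

**Lemma 2.** *Let $\delta=|\zeta-\zeta'|$ and $\alpha=\beta^{\lambda,\zeta'}-\beta$. Then*
$$
\|f_\alpha\|_m^2+\lambda\zeta'\|\alpha\|_2^2\le\lambda\delta^2\|\beta\|_2^2/\zeta'.
$$

**Proof.** Subtract the two conditions (2.2) and take the inner product with $\alpha$. Monotonicity of $\partial\|\cdot\|_1$ bounds the left side by $\lambda\delta\|\beta\|_2\|\alpha\|_2$. In particular $\|\alpha\|_2\le\delta\|\beta\|_2/\zeta'$, and the claim follows. □

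Proposition 1 does not control $\|\beta\|_2$ when $\lambda<m^{-2/3}$. In that range we bound it by the risk itself, using two standard inequalities.

- Rosenthal's inequality [8]: for independent centered real variables and $q\ge1$,
$$
\mathbb E\Big|\sum_i X_i\Big|^{2q}\le C_q\Big\{\Big(\sum_i\mathbb EX_i^2\Big)^q+\sum_i\mathbb E|X_i|^{2q}\Big\}.
$$
- The matrix Bernstein inequality [9, Theorem 4]: let $X_1,\dots,X_m$ be i.i.d. centered symmetric matrices with $X_i\preceq \mathrm{Id}$, $\mathbb EX_i^2\preceq v\,\mathrm{Id}$ and $\operatorname{tr}\mathbb EX_i^2\le vk$. For $s>0$, the largest eigenvalue of their mean exceeds $\sqrt{2vs/m}+s/(3m)$ with probability at most $ks/(\exp(s)-s-1)$.

**Proposition 2.** *If $m^{-\gamma}\le\lambda\le m^{-2/3}$ and $\delta=|\zeta-\zeta'|$, then*
$$
\mathcal R_m(\lambda,\zeta')\lesssim(1+\delta^2m^\nu)\big(\mathcal R_m(\lambda,\zeta)+1/m\big).
$$

**Proof.** Let $\varphi=(\varphi_k)_k$, $\Sigma=\mathbb E\,\varphi(x)\otimes\varphi(x)$ and $t=m^{-2\nu}\ge1/m$. Then $\operatorname{tr}\Sigma\le1$. Decompose $\upsilon=\frac1m\sum_i\xi_i\varphi(x_i)$ as $\Sigma^{1/2}u+w$, where
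$$
u=\Sigma^{1/2}(\Sigma+t)^{-1}\upsilon,\qquad w=t(\Sigma+t)^{-1}\upsilon.
$$
Since $\mathbb E[\xi_i^2\mid x_i]\le1$,
$$
\mathbb E\|u\|_2^2\le m^{-1}\operatorname{tr}\big(\Sigma^2(\Sigma+t)^{-2}\big)\le(mt)^{-1}.
$$

The vector $\psi=t(\Sigma+t)^{-1}\varphi$ satisfies $\|\psi(x)\|_2\le1$, and $\mathbb E\psi_k^2\le t$ for each $k$. Apply Rosenthal's inequality to $w_k=\frac1m\sum_i\xi_i\psi_k(x_i)$ and sum over $k$. This gives
$$
\sum_k\mathbb E|w_k|^{2q}\le C_q'm^{-1}(t/m)^{q-1}\le C_q'm^{1-(1+2\nu)q}.
$$
As $1+2\nu>2\gamma$, a large fixed $q$ yields $\mathbb P(\|w\|_\infty>\lambda/4)\lesssim1/m$. Outside this event,
$$
\langle\xi,e\rangle_m\le\|u\|_2\|e\|_\rho+\tfrac\lambda4(\|\beta\|_1+1).
$$
The two inequalities in (2.1) now imply
$$
\lambda\,\mathbb E\|\beta\|_2^2\lesssim\lambda+m^{\nu-1/2}\mathcal R_m(\lambda,\zeta)^{1/2}\lesssim m^\nu\big(\mathcal R_m(\lambda,\zeta)+1/m\big). \tag{2.4}
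$$

Next restrict to finitely many features and apply the matrix inequality to
$$
X_i=(\Sigma+\lambda)^{-1/2}\big(\Sigma-\varphi(x_i)\otimes\varphi(x_i)\big)(\Sigma+\lambda)^{-1/2},
$$
with $v=k=1/\lambda$ and $s=m\lambda/32\ge m^{1-\gamma}/32$. Let the finite set increase to $\Gamma$. We find that, outside an event of probability $\lesssim m^{-2}$,
$$
\|f_\alpha\|_\rho^2\le2\|f_\alpha\|_m^2+\lambda\|\alpha\|_2^2\qquad\text{for all }\alpha\in\ell^2.
$$
For the vector $\alpha$ of Lemma 2 we always have $\|f_\alpha\|_\rho^2\lesssim\|\beta\|_2^2\lesssim m$, by (2.1). Hence $\mathbb E\|f_\alpha\|_\rho^2\lesssim\delta^2\lambda\mathbb E\|\beta\|_2^2+1/m$, and (2.4) completes the proof. □

## 3. Improved estimates via retuning

By Lemma 2, a smaller $\lambda$ makes the fit less sensitive to $\zeta$. The following proposition bounds the cost of lowering $\lambda$ in terms of the risk at the original value. This step produces the sharp power $1/3$.

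**Proposition 3.** *If $0<\lambda'\le\min\{\lambda,m^{-1/2}\}$, then*
$$
\widehat{\mathcal R}_m(\lambda',\zeta)\lesssim\frac1{m\lambda'^2}\Big(\widehat{\mathcal R}_m(\lambda,\zeta)+\frac1m\Big).
$$

**Proof.** Let $\beta,e,r,g$ refer to $\lambda$. Put $\alpha=\beta^{\lambda',\zeta}-\beta$ and $\sigma_k=\|\varphi_k\|_m$, so that $\sum_k\sigma_k^2\le1$. Consider the finite random sets
$$
T_1=\{k:\sigma_k\|e\|_m>\lambda/8\},\qquad T_2=\{k:|\langle\xi,\varphi_k\rangle_m|>\lambda/8\},\qquad T=T_1\cup T_2.
$$
For $k\notin T$ we have $|g_k|\le1/2$ and thus $\beta_k=0$. Therefore
$$
\mathcal P_\zeta(\beta+\alpha)-\mathcal P_\zeta(\beta)\ge\frac2\lambda\langle r,f_\alpha\rangle_m+\frac12\sum_{k\notin T}|\alpha_k|.
$$
The optimality of $\beta+\alpha$ and (2.3) give
$$
\|f_\alpha\|_m^2\le2\Big(1-\frac{\lambda'}\lambda\Big)\langle r,f_\alpha\rangle_m-\frac{\lambda'}2\sum_{k\notin T}|\alpha_k|\le2\big(\|e\|_m+N(\lambda',T)\big)\|f_\alpha\|_m. \tag{3.1}
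$$

Since $T$ depends on the noise, we use a weighted union bound of the kind familiar from model selection [10]. Condition on $\mathbf x$. Order the features with $\sigma_k>0$ by decreasing $\sigma_k$, and let $[n]$ denote the first $n$ of them. Then $T_1=[n]$ for $n=|T_1|\le64\|e\|_m^2/\lambda^2$. With $q_k=\sigma_k^2/(m\lambda^2)$, define
$$
Z=\sum_{n\ge0}\ \sum_{A\subset\Gamma\text{ finite}}\Big(\prod_{k\in A}q_k\Big)\exp\Big(\frac{mN(\lambda',[n]\cup A)^2}{8\pi}-2n-|A|\Big).
$$
Lemma 1 gives
$$
\mathbb E[Z\mid\mathbf x]\le2\prod_k(1+q_k)\exp\frac{32\pi}{m\lambda'^2}\le2\exp\frac{1+32\pi}{m\lambda'^2}.
$$
Keep only the term $n=|T_1|$, $A=T_2$, and use $1+\log(1/q)\le1/q$. This yields
$$
\frac{mN(\lambda',T)^2}{8\pi}\le\log Z+2|T_1|+\sum_{k\in T_2}\frac1{q_k}.
$$

The conditional fourth moment of $\langle\xi,\varphi_k\rangle_m$ is at most $48\sigma_k^4/m^2$, so $\mathbb P(k\in T_2\mid\mathbf x)\lesssim q_k^2$. The last sum therefore has expectation $\lesssim1/(m\lambda^2)$. Applying Jensen's inequality to $\log Z$ and using $m\lambda'^2\le1$, we obtain
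$$
\mathbb EN(\lambda',T)^2\lesssim\frac1{m^2\lambda'^2}+\frac{\widehat{\mathcal R}_m(\lambda,\zeta)}{m\lambda^2}.
$$
Substitution in (3.1) proves the proposition. □

## 4. Dictionaries with prescribed sensitivity

Our examples live on countable discrete spaces divided into blocks. Each feature is supported on one block, so (1.1) splits into a separate minimization for each block. The *error* of a block is its contribution to $\|f_{\mathbf z}^{\lambda,\zeta}-f_\rho\|_\rho^2$.

### 4.1. A block that penalizes small $\lambda$

A *noise block* with parameters $(p,d)$ consists of $d$ points, each of mass $p/d$. Its features are the indicators of these points, and $y$ is a uniform random sign.

**Lemma 3.** (i) *The expected error of a noise block is at most $p/(m\lambda)^2$.*

(ii) *Suppose $j\ge1$ and $d=\lfloor mp/(2j^2)\rfloor\ge1$. There is a random variable $F\in[0,1]$ with $\mathbb EF\ge1/32$ such that the error is $\gtrsim pF/j^2$ for all $\lambda\le j/m$ and all $\zeta\in I$.*

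**Proof.** Let $n_k$ be the number of observations at the $k$th point and $Y_k$ the sum of their outputs. Then
$$
|\beta_k|=\frac{(|Y_k|-m\lambda/2)_+}{n_k+m\lambda\zeta}.
$$
The numerator is at most $Y_k^2/(2m\lambda)$, and $\mathbb E[Y_k^4\mid n_k]\le3n_k^2$. This proves (i).

In (ii), the mean count $\bar n=mp/d$ lies in $[2j^2,4j^2]$. We have $\mathbb EY_k^2=\bar n$ and $\mathbb EY_k^4\le\bar n+3\bar n^2\le4\bar n^2$. The Paley–Zygmund inequality gives $\mathbb P(Y_k^2\ge\bar n/2)\ge1/16$, and Markov's inequality gives $\mathbb P(n_k>32\bar n)\le1/32$.

Let $F$ be the fraction of points with $Y_k^2\ge\bar n/2$ and $n_k\le32\bar n$. Then $\mathbb EF\ge1/32$, and at each such point $|\beta_k|\ge(j/2)/(128j^2+j\zeta)\gtrsim1/j$. □

### 4.2. A block that detects an interval of $\zeta$

A *switch block* has parameters $p,b,c>0$, $h\ge0$ and $0<\eta\le1$, with $b\max\{1,c,h\}\le1/4$. Put
$$
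\kappa=\frac1{1+2bc},\qquad \omega=\frac{\kappa^2}{1+\kappa^2},\qquad B=1+2b\omega(c-h),\qquad b'=\frac{b(2-\omega)}B.
$$
Then $\frac14\le\omega\le\frac12$, $\frac34\le B\le\frac54$ and $b\le b'\le3b$.

The block has three points, each of mass $p$, so functions on it are vectors in $\mathbb R^3$. The output is the noiseless vector $(b,b',0)/3$. The features are $a_k/3$, where
$$
a_1=(1,0,0),\quad a_2=(\kappa,0,0),\quad a_3=(0,1,0),\quad a_4=(2,-B,\eta).
$$
Their squares sum to at most one at each point. The output has the coefficients $(b,0,b',0)$, whose $\ell^1$-norm is at most $4b$.

For $s>0$, the equation $S(w)+\kappa S(\kappa w)=s$ has the unique solution
$$
W(s)=\min\Big\{1+s,\ \frac{1+\kappa+s}{1+\kappa^2}\Big\}.
$$
The function $W$ is $1$-Lipschitz, with a corner at $s=2bc$. Explicitly,
$$
W(2\zeta b)=1+2bc+b(2-\omega)(\zeta-c)-b\omega|\zeta-c|.
$$
Set $\bar w=(W(2\zeta b),\,1+2\zeta b',\,0)$. Our choice of $B$ and $b'$ gives
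$$
H:=\langle\bar w,a_4\rangle=1+2b\omega\big(h-|\zeta-c|\big). \tag{4.1}
$$
The vector $\bar w$ is a Lagrange multiplier for the cheapest representation of the output by the first three features. By (4.1), $H$ exceeds the threshold $1$ exactly when $|\zeta-c|<h$. The penalty then favors using the fourth feature, which causes an error at the third point.

**Lemma 4.** *Let $\Delta=(|H|-1)_+$.*

(i) *The error of a switch block is always $\lesssim b^2$, and its expectation is*
$$
\lesssim\frac{b^2}m+\frac1p\Big(\lambda^2+\min\Big\{b^2\eta^2,\ \frac{\lambda^2\Delta^2}{\eta^2}\Big\}\Big).
$$

(ii) *If $\lambda\ge\eta^2$ and $h-|\zeta-c|\ge\delta$ with $0<\delta\le1$, then the error is $\gtrsim pb^2\eta^2\delta^2$ for every sample.*

**Proof.** Let $\beta\in\mathbb R^4$ be the fitted coefficients and $\hat p_i$ the empirical masses. Put
$$
\varepsilon=(b,b',0)-\sum_k\beta_ka_k,\qquad w_i=\frac{2\hat p_i\varepsilon_i}{9\lambda}.
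$$
The error equals $p\|\varepsilon\|_2^2/9$, and $\varepsilon_3=-\eta\beta_4$. Condition (2.2) reads
$$
2\zeta\beta_k=S(\langle w,a_k\rangle),\qquad k=1,\dots,4. \tag{4.2}
$$

(i) Comparison with $(b,0,b',0)$ gives $\|\beta\|_1\lesssim b$. Hence $\|\varepsilon\|_2\lesssim b$ and $|\varepsilon_3|\lesssim b\eta$. By Chebyshev's inequality, the event $\min_i\hat p_i<p/2$ has probability at most $12/(mp)$. It contributes $\lesssim b^2/m$ to the expected error.

Assume now that $\min_i\hat p_i\ge p/2$. By (4.2), $|w_1|,|w_2|\lesssim1$, so $|\varepsilon_1|,|\varepsilon_2|\lesssim\lambda/p$. This proves the bound with the first entry of the minimum.

For the second entry, define $\bar\beta_k=S(\langle\bar w,a_k\rangle)/(2\zeta)$ for $k\le3$, and $\bar\beta_4=0$. Then $\sum_k\bar\beta_ka_k=(b,b',0)$. The subgradient inequalities for $k\le3$, together with $|\beta_4|\ge H\beta_4-\Delta|\beta_4|$, give
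$$
\mathcal P_\zeta(\beta)-\mathcal P_\zeta(\bar\beta)\ge-\langle\bar w,\varepsilon\rangle-\Delta|\varepsilon_3|/\eta.
$$
Comparing the objectives at $\beta$ and $\bar\beta$ yields $p\|\varepsilon\|_2^2\lesssim\lambda(1+\Delta/\eta)\|\varepsilon\|_2$, as required.

(ii) Put $s=|\varepsilon_1|+|\varepsilon_2|+|\beta_4|$. Since $\|\varepsilon\|_1\ge\eta s$, it suffices to show that $s\gtrsim b\delta$. We may assume $s<b/2$. Then
$$
\beta_1+\kappa\beta_2=b-\varepsilon_1-2\beta_4>0,\qquad \beta_3=b'-\varepsilon_2+B\beta_4>0.
$$
By (4.2), $w_1=W(2\zeta(\beta_1+\kappa\beta_2))$ and $w_2=1+2\zeta\beta_3$. Thus $|w_i-\bar w_i|\le4\zeta s$ for $i=1,2$. Moreover $|\eta w_3|\le\eta^2|\beta_4|/\lambda\le s$. Using (4.2) for $k=4$, we get
$$
1+2\zeta s\ge\langle w,a_4\rangle\ge H-13\zeta s-s.
$$
Hence $s\ge(H-1)/(1+15\zeta)\gtrsim b\delta$ by (4.1). □

Now suppose that a problem contains a switch block and a noise block with the same $p$, and that
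$$
m\eta^2\ge1,\qquad d=\lfloor p/(2m\eta^4)\rfloor\ge1. \tag{4.3}
$$
Lemma 4(ii) applies when $\lambda\ge\eta^2$. Lemma 3(ii), with $j=m\eta^2$, applies when $\lambda\le\eta^2$. So for $0<\delta\le1$, simultaneously for all $\lambda>0$ and all $\zeta\in I$ with $h-|\zeta-c|\ge\delta$,
$$
\|f_{\mathbf z}^{\lambda,\zeta}-f_\rho\|_\rho^2\gtrsim pF\min\{b^2\eta^2\delta^2,\ (m\eta^2)^{-2}\}. \tag{4.4}
$$

### 4.3. Encoding a profile by intervals

**Lemma 5.** *Let $a$ satisfy the conditions of Theorem 1. There is a finite or infinite list of intervals $J_n=(c_n-h_n,c_n+h_n)\subset(0,\infty)$, with $0<h_n\le1$ and labels $t_n\in(2/3,1)$, such that for every $\zeta>0$ and every rational $t\in(2/3,1)$:*

(a) *if $t<a(\zeta)$, only finitely many $n$ satisfy $\zeta\in J_n$ and $t_n\le t$;*

(b) *if $t\ge a(\zeta)$, infinitely many $n$ satisfy $|\zeta-c_n|\le h_n/2$ and $t_n=t$.*

**Proof.** Let finite sets $D_l$ increase to $\mathbb Q\cap(2/3,1)$. Write $\{a\le t\}=\bigcap_lU_{t,l}$, with open sets decreasing in $l$. For $s\in D_l$ put
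$$
V_{s,l}=\bigcap_{t\in D_l,\ t\ge s}U_{t,l}\ \supset\ \{a\le s\}.
$$
A Whitney decomposition gives countably many open intervals in $V_{s,l}$, of length at most $2$, whose middle halves cover $V_{s,l}$ and such that each point lies in finitely many of them. Label these intervals by $s$, and list them over all pairs $(s,l)$, allowing repetitions.

If $t\ge a(\zeta)$, then $\zeta\in V_{t,l}$ for all large $l$, which gives (b). If $t<a(\zeta)$, then for all large $l$ we have $t\in D_l$ and $\zeta\notin U_{t,l}$. For such $l$, the point $\zeta$ lies in no $V_{s,l}$ with $s\le t$. This gives (a). □

## 5. Proofs of the main results and discussion

### 5.1. Proofs of the main results

**Proof of Theorem 1.** *Necessity.* By definition $\Theta\le1$, and Proposition 1 with $\lambda=m^{-2/3}$ gives $\Theta\ge2/3$. For $\lambda\ge m^{-\gamma}$, Lemma 2 and (2.1) imply
$$
\|f_{\mathbf z}^{\lambda,\zeta'}-f_{\mathbf z}^{\lambda,\zeta}\|_\infty\le m|\zeta-\zeta'|/\zeta'.
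$$
This bound is uniform in $\lambda$, so each $\mathcal R_m^*$ is continuous. Consequently
$$
\{\Theta>t\}=\bigcup_{s\in\mathbb Q,\ s>t}\ \bigcup_{C\in\mathbb N}\ \bigcap_{m\ge1}\{\zeta:\mathcal R_m^*(\zeta)\le Cm^{-s}\}
$$
is $F_\sigma$.

*Construction.* Take the list from Lemma 5 and set
$$
p_n=\frac1{8n^2},\qquad \eta_n^2=m_n^{t_n/2-1},\qquad b_n^2=m_n^{1-3t_n/2}.
$$
Since $2/3<t_n<1$, we can choose integers $m_n\ge2^n$ so large that
$$
b_n\le\frac{2^{-n}}{4(1+c_n)},\qquad 2m_n\eta_n^4\le p_n,\qquad p_nh_n^2\ge m_n^{-1/n}.
$$
For each $n$, include a switch block with parameters $p_n,b_n,c_n,h_n,\eta_n$. Also include a noise block of mass $p_n$ that satisfies (4.3) at $m=m_n$.

These blocks have total mass $4\sum_np_n<1$. Put the remaining mass on a point where $y$ and all features vanish. The problem is admissible because $\sum_n4b_n\le1$. Note that
$$
b_n^2\eta_n^2=(m_n\eta_n^2)^{-2}=m_n^{-t_n},\qquad b_n^2/\eta_n^2=m_n^{2-2t_n}. \tag{5.1}
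$$
Fix $\zeta>0$ and an interval $I$ containing it.

*The inequality $\Theta(\zeta)\le a(\zeta)$.* We may assume $a(\zeta)<1$. Let $t\in(a(\zeta),1)$ be rational. By Lemma 5(b), (4.4) with $\delta=h_n/2$, and (5.1), infinitely many $n$ satisfy
$$
\mathcal R_{m_n}^*(\zeta)\gtrsim p_nh_n^2m_n^{-t}\ge m_n^{-t-1/n}.
$$
Hence $\Theta(\zeta)\le t$. Now let $t\downarrow a(\zeta)$.

*The inequality $\Theta(\zeta)\ge a(\zeta)$.* We may assume $a(\zeta)>2/3$. Let $t\in(2/3,a(\zeta))$ be rational, and take $\lambda=m^{t/2-1}\in[m^{-2/3},m^{-1/2}]$. By Lemma 3(i), all noise blocks together contribute at most $m^{-t}$ to the risk.

Call $n$ exceptional if $b_n\zeta>1$, or if $\zeta\in J_n$ and $t_n\le t$. By Lemma 5(a) there are finitely many exceptional indices. By Lemma 4(i), their switch blocks contribute $O(1/m)$. The switch blocks with $n>\log_2m$ contribute $\lesssim\sum_{n>\log_2m}b_n^2\lesssim m^{-2}$.

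For each remaining $n$, (4.1) gives $H\ge0$ and $\Delta\le b_n$, with $\Delta=0$ unless $\zeta\in J_n$. If $\zeta\in J_n$, then $t_n>t$. By (5.1), the minimum in Lemma 4(i) is then at most
$$
\min\{m_n^{-t},\ m^{t-2}m_n^{2-2t}\}\le m^{-t},
$$
where we use the first entry if $m\le m_n$ and the second otherwise. Summing over $n\le\log_2m$ gives $\mathcal R_m^*(\zeta)=O(m^{-t}\log^3m)$. Letting $t\uparrow a(\zeta)$ finishes the proof. □

**Proof of Theorem 2.** (i) Put $\delta=|\zeta-\zeta'|\lesssim1$. It suffices to show, for every $\lambda\ge m^{-\gamma}$, that
$$
\mathcal R_m^*(\zeta')\lesssim(1+m\delta^4)^\nu\big(\mathcal R_m(\lambda,\zeta)+1/m\big). \tag{5.2}
$$
For $\lambda\le m^{-2/3}$ this follows from Proposition 2, since $\delta^2\lesssim\delta^{4\nu}$.

For $\lambda>m^{-2/3}$, set
$$
L=\min\{m,\ 1+m\delta^4\}^{1/3},\qquad \lambda'=\min\{\lambda,\ (mL)^{-1/2}\}.
$$
Then $m^{-2/3}\le\lambda'\le m^{-1/2}$. Since $m\delta^4\lesssim L^3$, we also have $\lambda'\delta^2\lesssim L/m$. Lemma 2 and Proposition 1 give
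$$
\widehat{\mathcal R}_m(\lambda',\zeta')\lesssim\widehat{\mathcal R}_m(\lambda',\zeta)+\lambda'\delta^2\lesssim L\big(\widehat{\mathcal R}_m(\lambda,\zeta)+1/m\big).
$$
The last step is immediate if $\lambda'=\lambda$ and follows from Proposition 3 otherwise. Proposition 1 lets us replace $\widehat{\mathcal R}_m$ by $\mathcal R_m$ at both ends. This proves (5.2).

(ii) Take $p=1/7$, $b=1/(8(1+\zeta_1))$ and $\eta^2=(m\delta)^{-2/3}$. Use two switch blocks, with
$$
(c,h)=(\zeta_0,\ \zeta_*-\zeta_0)\qquad\text{and}\qquad(c,h)=(\zeta_1,\ \zeta_1-\zeta_*),
$$
and one noise block with $d=\lfloor(m\delta^4)^{1/3}/14\rfloor$. Since $(m\delta^4)^{1/3}\ge16$ and $\delta\le1$, we have $\eta\le1$ and (4.3) holds. The problem is admissible and has $8+d\le(m\delta^4)^{1/3}$ features.

At $\zeta_*$ both switch blocks have $H=1$, hence $\Delta=0$. Lemmas 3(i) and 4(i) give $\mathcal R_m(m^{-1/2},\zeta_*)\lesssim1/m$.

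If $\zeta\in I$ and $|\zeta-\zeta_*|\ge\delta$, one of the two switch blocks has $h-|\zeta-c|\ge\delta$. Moreover
$$
\eta^2\delta^2=(m\eta^2)^{-2}=(m\delta^4)^{1/3}/m.
$$
The lower bound follows from (4.4) and $\mathbb EF\ge1/32$. □

**Proof of Corollary 1.** The upper bound follows from Theorem 2(i) with an equally spaced grid. Conversely, any set of $K$ points has distance at least $\delta=\min\{1,|I|/2\}/K$ from some $\zeta_*\in I$. If $\delta\ge8m^{-1/4}$, apply Theorem 2(ii). Otherwise $m/K^4\lesssim1$, and the trivial bound $\Pi_m(K)\ge1$ suffices. □

### 5.2. The role of $\zeta$ and comparison with earlier results

The rates in [3] depend on $\zeta=\lambda^\theta$ through the power $\theta$. They are upper bounds, so our results do not contradict them. Theorem 1 shows that the true rate need not have a single transition. Among constant values of $\zeta$ it can already range over all of $[2/3,1]$, with no monotonicity or continuity. This happens even when the nonzero coefficients of $f_\rho$ decay geometrically.

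The closest structural results are those of Jin, Lorenz and Schiffler [7]. They show that the penalty-minimizing representation varies with the ratio of the two penalties in a locally Lipschitz way, and they derive rates under a source condition involving that ratio. When $|H|\le1$, our vector $\bar w$ is a source element of this kind. The condition $|H|\le1$ is also analogous to the elastic irrepresentable condition of Jia and Yu [11]. Neither work determines which dependence of the risk on the ratio is possible.

The rate $m^{-2/3}$ in Proposition 1 is of the type known from entropy bounds for the LASSO [12], and serves here only as a tool. Designs on which the LASSO is suboptimal for every $\lambda$ appear in [13,14]. Our construction turns such an obstruction on and off on prescribed intervals of $\zeta$.

Grid sizes have been studied for regularization paths. Order $\epsilon^{-1/2}$ points suffice to approximate the training objective within $\epsilon$, and this order is optimal in general [15,16]. At accuracy $1/m$ that count is $m^{1/2}$, and lower bounds for the training objective do not give lower bounds for the risk. Feng and Simon [17] bound the statistical cost of validation through Lipschitz dependence on the penalty parameters. Balcan et al. [18] bound the number of problem instances needed to tune the elastic net. To our knowledge, Corollary 1 is the first pair of matching bounds on the number of mixing parameters needed for the risk itself. It holds in any dimension and requires no eigenvalue condition.

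Two remarks delimit the results.

**Remark 2.** For $5/6\le\gamma<1$, Theorem 1 and the threshold $m^{1/4}$ remain exact. For coarser grids in this range, we have only located the power of $1+m/K^4$ between $1/3$ and $1/2$. Our constants depend on $I$. The upper bounds do not cover $\lambda$ of order $1/m$ or smaller, whereas the lower bounds hold for all $\lambda>0$.

**Remark 3.** The exponent $\Theta$ measures the rate valid for all large $m$. In the proof of Theorem 1, the slow rate is exhibited along a subsequence of sample sizes. Corollary 1 concerns grids fixed before the data are seen, and we make no claim about sequential searches over $\zeta$.
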